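# Robust MPC with Dynamic Model Uncertainty of Bounded Range: Approximating the Best Affine Feedback in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon optimal control problem of robust model predictive control (MPC) for a linear time-varying system with polytopic constraints, $\ell_\infty$-bounded disturbances, and model errors with memory that are bounded in the induced $\ell_\infty$ norm. Existing System Level Synthesis (SLS) relaxations give sufficient conditions for robust feasibility. We construct a convex quadratic program that also has a converse guarantee. If some affine feedback tolerates $1+\delta$ times the given uncertainty, where $0<\delta\le1$, then the program returns a robustly feasible, generally nonlinear policy with no larger nominal cost. The running time is $N^{O(1+\ln\kappa/\delta)}$, where $N$ is the input length and $\kappa$ bounds the ratio of the largest to the initial uncertainty magnitude. For fixed $\delta$ and bounded $\kappa$, this is polynomial in the horizon and the dimensions jointly. Under the Gap Exponential Time Hypothesis, the exponent is optimal up to a constant factor for small $\delta$. Unless P = NP, no such scheme exists for unrestricted $\kappa$ or for memoryless model errors. We also show that filter-based SLS with box-shaped disturbance sets has worst-case conservativeness of order $\log\kappa$, up to a factor $\log\log\kappa$.

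## I. Introduction

A robust model predictive controller repeatedly solves an optimal control problem (OCP) whose constraints must hold for every admissible disturbance and model error. In practice this OCP is replaced by a tractable inner approximation. The quality of that approximation determines how much uncertainty the controller can certify.

With an exact model, optimization over affine feedback is convex in the disturbance feedback gains [1] or, equivalently, in the system responses of System Level Synthesis (SLS) [2]. Model uncertainty destroys this convexity. Scenario trees [3] retain exactness at a cost exponential in the horizon, and tube methods [4] restrict the shape of the predicted sets. Other approaches use constraint tightening [5], multipliers [6], or integral quadratic constraints [7].

Chen, Wang, Morari, Preciado and Matni [8] applied SLS to norm-bounded model errors with memory. Their main result [8, Theorem 4] is a sufficient condition for robust feasibility that is convex once three hyperparameters are fixed. Later work optimizes a bound on the total uncertainty together with the responses. This was done for norm-bounded errors in [9], and with a disturbance filter for polytopic errors in [10], [11]. These filter-based methods are the closest to ours. To our knowledge, none of the relaxations [8]–[11] comes with a bound on its conservativeness.

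Following [12], we measure conservativeness by inflating the uncertainty. A method has *factor* $\lambda$ if it returns a robustly feasible policy whenever some affine controller tolerates $\lambda$ times the uncertainty, and the returned policy has no larger nominal cost. Our bounds depend on the *range* $\kappa$, defined in (3), which limits how much the uncertainty magnitude can grow inside the constraints. The contributions are as follows.

1. We give quadratic programs (QPs), indexed by a level $k$, with size $N^{O(k+1)}$ and factor $\kappa^{1/(k+1)}$. For given $\kappa$, the level needed for a prescribed accuracy does not depend on the horizon or the dimensions. Every level contains the relaxation of [8] for all its hyperparameters (Theorem 1 and Corollary 1).
2. We prove that the resulting exponent $\ln\kappa/\delta$ has the optimal order for small $\delta$, assuming the Gap Exponential Time Hypothesis (Gap-ETH). Assuming P ≠ NP, neither the bound on $\kappa$ nor the memory in the uncertainty can be dropped (Theorem 2).
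3. We show that level zero, which is filter-based SLS with boxes, has factor $O(1+\log\kappa)$. Both it and [8] can lose a factor $\Omega(\log\kappa/\log\log\kappa)$ (Theorem 3).

**Table I. Worst-case factors against affine feedback for Problem 1.**

| Method | Size | Parameter search | Factor |
|---|---|---|---|
| Robust SLS [8] | $N^{O(1)}$ | three parameters | $\Omega(\log\kappa/\log\log\kappa)$ |
| Filter-based SLS with boxes [10], [11], in the form of level 0 | $N^{O(1)}$ | none | $\Omega(\log\kappa/\log\log\kappa)$ and $O(1+\log\kappa)$ |
| Level $k$ | $N^{O(k+1)}$ | none | at most $\kappa^{1/(k+1)}$ |

The main observation is that errors with memory have a magnitude governed by the running peaks of the state and input. This magnitude can increase by a fixed ratio only a few times. Our policy changes its system response only at such times, and linear constraints certify that there are at most $k$ changes.

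Several ingredients are borrowed. Optimizing the image of a normalized disturbance set appears in [9]–[11], [13], and polynomial disturbance feedback appears in [14]. Our positivity certificates are of Handelman type [15]. Bounding the number of switches through a monotone signal is familiar from hysteresis switching [16]. The upper bound in Theorem 3 uses Ball's plank theorem [17].

Section II states the problem, and Section III collects the tools. Section IV presents the QP and the complexity bounds. Section V compares it with earlier relaxations, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the $\ell_\infty$ norm of a vector or the induced norm of a matrix. The vector $x_{0:t}$ stacks $x_0,\dots,x_t$, and $x_{t,i}$ is entry $i$ of $x_t$. Inequalities, signs and absolute values act entrywise. We write $\mathbf 1$ for the all-ones vector, $\mathcal F$ for the set of $2n$ signed coordinate vectors of $\mathbb R^n$, and $\Xi=[-1,1]^{nT}$.

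## II. Problem Formulation

Consider states $x_t\in\mathbb R^n$ and inputs $u_t\in\mathbb R^m$ satisfying

$$x_{t+1}=\hat A_tx_t+\hat B_tu_t+\eta_t,\qquad \eta_t=\Delta_{A,t}\,x_{0:t}+\Delta_{B,t}\,u_{0:t}+w_t \tag{1}$$

for $0\le t<T$. The matrices $\hat A_t,\hat B_t$ and the initial state are known. The matrices $\Delta_{A,t},\Delta_{B,t}$ are the block rows of unknown block-lower-triangular operators $\boldsymbol\Delta_A,\boldsymbol\Delta_B$, and

$$\|\boldsymbol\Delta_A\|\le\epsilon_A,\qquad\|\boldsymbol\Delta_B\|\le\epsilon_B,\qquad\|w_t\|\le\sigma_w. \tag{2}$$

Let $z=(x_{0:T},u_{0:T-1})$. We require $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for $t<T$, and $x_T\in\mathcal X_T$. These sets are nonempty bounded polytopes, and $x_0\in\mathcal X$. We write all the constraints as $Fz\le b$, with $n_c$ rows $F_i$. Let $J(z)$ be a convex quadratic cost.

**Problem 1** ([8]). Among deterministic causal state feedback policies that ensure $Fz\le b$ for all uncertainties satisfying (2), minimize the *nominal cost*, which is the value of $J$ on the trajectory with $\eta=0$.

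**Remark 1.** The operators in (2) may have memory, as in [8]. If they are restricted to be block diagonal, we call the uncertainty *memoryless*. Our policies remain feasible in that case, but our approximation guarantees refer to the full class (2).

Our benchmark is the controller class of [8], namely the *affine controllers* $u_t=K_tx_{0:t}+u_t^{\circ}$. A policy is *$\lambda$-robust* if it is feasible for the bounds $(\lambda\epsilon_A,\lambda\epsilon_B,\lambda\sigma_w)$. Define

$$\underline\mu=\epsilon_A\|x_0\|,\qquad \bar\mu=\epsilon_A\max_{x\in\mathcal X}\|x\|+\epsilon_B\max_{u\in\mathcal U}\|u\|,\qquad \kappa=\frac{\sigma_w+\bar\mu}{\sigma_w+\underline\mu}. \tag{3}$$

We assume $\sigma_w+\underline\mu>0$. In complexity statements, the data and the accuracy $\delta$ are rational, the matrices are listed for each $t$, and $N$ is the total bit length.

## III. System Responses and Certificates

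### A. Lumped Uncertainty

Let $L_t$ be the set of linear functions $\ell(z)=\pm\epsilon_Ax_{s,i}\pm\epsilon_Bu_{s',j}$ with $s,s'\le t$ and independent signs. Then $L_t=-L_t$ and $L_t\subseteq L_{t+1}$. Define

$$v_t(z)=\sigma_w+\epsilon_A\|x_{0:t}\|+\epsilon_B\|u_{0:t}\|=\sigma_w+\max_{\ell\in L_t}\ell(z).$$

The following fact is standard in $\ell_1$ robust control; compare [18].

**Lemma 1.** A trajectory of $x_{t+1}=\hat A_tx_t+\hat B_tu_t+\eta_t$ is generated by an uncertainty satisfying (2) if and only if $\|\eta_t\|\le v_t(z)$ for all $t$.

*Proof.* Necessity follows from the triangle inequality. For sufficiency, write $\eta_t=v_t(z)\xi_t$ with $\|\xi_t\|\le1$, and set $w_t=\sigma_w\xi_t$. Give $\Delta_{A,t}$ the single nonzero column $\pm\epsilon_A\xi_t$, placed at an entry of $x_{0:t}$ of largest magnitude and carrying the sign of that entry. Define $\Delta_{B,t}$ likewise. Then (1) holds. So does (2), because the induced norm is the largest absolute row sum. ∎

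### B. Finite Horizon System Responses

Under an affine controller, the closed loop has the form

$$z=\bar z+\Phi\eta, \tag{4}$$

where $(x_t,u_t)$ depends only on $\eta_{0:t-1}$. SLS treats $\bar z=(\bar x,\bar u)$ and $\Phi=(\Phi_x;\Phi_u)$ as variables, subject to the linear equations stating that (4) obeys the dynamics for every $\eta$ [2]. In this notation, the relaxation of [8, Theorem 4] minimizes $J(\bar z)$ subject to those equations and

$$\begin{aligned}
&F_i\bar z+\gamma\|F_i\Phi\|_1\textstyle\sum_{s=0}^{T-1}\tau^s+\beta\sigma_w\le b_i&&\forall i,\\
&\|F_i\Phi\|_1+\beta(\epsilon_A+\epsilon_B)\|\Phi\|\le\beta&&\forall i,\\
&\max\{\epsilon_A\|\Phi_x\|,\epsilon_B\|\Phi_u\|\}\le\tau/2,\\
&\max\{\epsilon_A\|\bar x\|,\epsilon_B\|\bar u\|\}\le\gamma/2,
\end{aligned} \tag{5}$$

with hyperparameters $\tau,\gamma,\beta>0$. We have dropped the unused input $u_T$, which only relaxes that program.

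### C. Polynomial Certificates

Let $\xi=(\xi_0,\dots,\xi_{T-1})$ with $\xi_t\in\mathbb R^n$. Consider the products

$$\prod_{l=1}^{j}(1\pm\xi_{s_l,i_l}),\qquad 0\le j\le d,\quad 0\le s_1<\dots<s_j<t.$$

Let $\mathcal P_t^d$ be their linear span and $\mathcal H_t^d$ their conic hull. Members of $\mathcal H_t^d$ are nonnegative on $\Xi$, and membership is a linear feasibility condition on the coefficients. Every affine function that is nonnegative on $\Xi$ lies in $\mathcal H_T^1$, since

$$\alpha+g^\top\xi=(\alpha-\|g\|_1)+\sum_{s,i}|g_{s,i}|\big(1+\operatorname{sgn}(g_{s,i})\xi_{s,i}\big). \tag{6}$$

The next lemma treats disturbances whose scale depends on the trajectory. The degree it needs depends only on how often the formula for that scale changes.

**Lemma 2.** Fix an affine controller and times $0=t_0\le t_1<\dots<t_j<t_{j+1}=T$. For $0\le i\le j$, let $\rho_i$ be a scalar affine function of $(x_{0:t_i},u_{0:t_i})$, of arbitrary sign. Drive (4) by

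$$\eta_t=\rho_i(z)\,\xi_t\qquad(t_i\le t<t_{i+1}).$$

As functions of $\xi$, the scale $\rho_i$ lies in $\mathcal P_{t_i}^i$, and the entries of $x_t,u_t$ lie in $\mathcal P_t^{j+1}$. Every affine function of $z$ that is nonnegative for all $\xi\in\Xi$ lies in $\mathcal H_T^{j+1}$.

The proof is in the Appendix.

## IV. Robust MPC with Dynamic Model Uncertainty

### A. Responses Indexed by Alarms

The policy predicts a box for each $\eta_t$ and raises an alarm when the observed value falls outside it. An *alarm* is a triple $a=(t,\ell,f)$ with $0\le t<T$, $\ell\in L_t$ and $f\in\mathcal F$. It records the time, a function attaining the maximum in $v_t$, and the violated face. A *history* $h$ is a sequence of alarms with strictly increasing times. We write $|h|$ for its length, $ha$ for its extension by $a$, and $\mathcal T_k$ for the set of histories of length at most $k$.

Fix an integer $k\ge0$ and a number $\lambda\ge1$. For each $h\in\mathcal T_k$, the decision variables are the coefficients of the following polynomial vectors:

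- a response $z^h=(x^h_{0:T},u^h_{0:T-1})$, with the entries of $x_t^h,u_t^h$ in $\mathcal P_t^{k+1}$;
- box centers $c_t^h\in(\mathcal P_t^{k+1})^n$ and half-widths $r_t^h\in(\mathcal P_t^k)^n$.

Causality is imposed by sharing variables. Histories with the same alarms before time $t$ share $(x_t^h,u_t^h)$. Histories with the same alarms up to and including time $t$ share $(c_t^h,r_t^h)$.

Define the slack of a face and the accumulated slack by

$$S^h(t,\ell,f)=f^\top c_t^h+|f|^\top r_t^h-\sigma_w-\ell(z^h),\qquad D^\emptyset=0,\qquad D^{ha}=\lambda D^h+S^h(a). \tag{7}$$

Both are polynomials in $\xi$ whose coefficients are affine in the decision variables.

### B. Robust Optimization Formulation

Write $g\succeq0$ when every entry of $g$ lies in $\mathcal H_T^{k+1}$. The program at level $k$ is to minimize $J(z^\emptyset(0))$ subject to

$$x_0^h=x_0,\qquad x_{t+1}^h=\hat A_tx_t^h+\hat B_tu_t^h+c_t^h+\operatorname{diag}(r_t^h)\xi_t\qquad(h\in\mathcal T_k,\ t<T), \tag{8a}$$

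$$b-Fz^h\succeq0\qquad(h\in\mathcal T_k), \tag{8b}$$

$$S^h(t,\ell,f')+(\lambda-1)D^h\succeq0\qquad(h\in\mathcal T_k\text{ with last alarm }(t,\ell,f),\ f'\in\mathcal F), \tag{8c}$$

$$D^h\succeq0\qquad(|h|=k+1), \tag{8d}$$

$$c_t^\emptyset(0)=0,\qquad r_t^\emptyset(0)\ge0\qquad(t<T). \tag{8e}$$

Constraint (8c) makes the box large enough after an alarm, and (8d) excludes a $(k+1)$-st alarm. Constraint (8e) serves only to make the objective equal to the nominal cost. A feasible point defines the following policy, with ties broken by a fixed rule.

**Algorithm 1.** Set $h=\emptyset$ and $\xi=0$. For $t=0,\dots,T-1$:

1. Apply $u_t=u_t^h(\xi)$. Measure $x_{t+1}$ and compute $\eta_t=x_{t+1}-\hat A_tx_t-\hat B_tu_t$.
2. If $f^\top\eta_t>f^\top c_t^h(\xi)+|f|^\top r_t^h(\xi)$ for some $f\in\mathcal F$, choose one such $f$ and an $\ell\in L_t$ that is largest on the observed trajectory. Append $(t,\ell,f)$ to $h$.
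3. Using the current $h$, set $\xi_{t,i}=(\eta_{t,i}-c_{t,i}^h(\xi))/r_{t,i}^h(\xi)$ for each $i$, with $0/0=0$.

We can now state the main theorem.

**Theorem 1.** For every $k\ge0$ and $\lambda\ge1$, program (8) is a convex QP with $O\big((T(n+m)+n_c)(27n^3mT^4)^{k+1}\big)$ variables and constraints. It has the following properties.

1. For any feasible point, Algorithm 1 is a feasible policy for Problem 1. It raises at most $k$ alarms, and its nominal cost equals the objective value.
2. Any feasible point of (5), for any $(\tau,\gamma,\beta)$, yields a feasible point at level $0$ with the same cost. Any feasible point at level $0$ yields one at level $k$ with the same cost.
3. Let $\theta\ge0$ satisfy
$$\lambda^{k+1}\underline\mu+\theta\sum_{i=0}^k\lambda^i\ge\bar\mu. \tag{9}$$
If an affine controller is feasible for the bounds $(\lambda\epsilon_A,\lambda\epsilon_B,\sigma_w+\theta)$, then (8) has a feasible point whose objective value is the nominal cost of that controller.

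The proof is in the Appendix.

**Corollary 1.**

1. If $\lambda^{k+1}\ge\kappa$, then (8) has factor $\lambda$.
2. For $0<\delta\le1$, factor $1+\delta$ is achieved in time $N^{O(1+\ln\kappa/\delta)}$.
3. With $\lambda=1$, program (8) matches the nominal cost of every affine controller that is feasible for $\big(\epsilon_A,\epsilon_B,\sigma_w+(\bar\mu-\underline\mu)/(k+1)\big)$.

*Proof.* For part 1, take $\theta=(\lambda-1)\sigma_w$. Then (9) reads $\lambda^{k+1}(\sigma_w+\underline\mu)\ge\sigma_w+\bar\mu$.

For part 2, compute $\kappa$ by linear programming. Take $\lambda=1+\delta$ and the least $k\ge0$ with $\lambda^{k+1}\ge\kappa$, so that $k\le2\ln\kappa/\delta$. The QP has bit length $N^{O(k+1)}$, and its objective is bounded below on the feasible set by (8b). Rational convex QPs can be solved exactly in polynomial time [19].

For part 3, take $\theta=(\bar\mu-\underline\mu)/(k+1)$. ∎

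### C. Lower Bounds

Let $\mathrm{Gap}(\delta)$ be the task of distinguishing two kinds of instances of Problem 1:

- those in which some affine controller is $(1+\delta)$-robust;
- those in which no causal policy is feasible.

Any method with factor $1+\delta$ that reports success only for feasible policies solves this task.

We use Gap-ETH [20], [21] in the following form. There are $g_0,\alpha>0$ such that no algorithm running in time $O(2^{\alpha M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $g_0M$ clauses. The PCP theorem [22] states that this distinction is NP-hard for some $g_0>0$. All algorithms here are deterministic.

**Theorem 2.**

1. Assume Gap-ETH. There are $c,\delta_0>0$ with the following property. For every fixed rational $\delta\in(0,\delta_0]$ and every $\kappa_0$ with $c\ln\kappa_0/\delta\ge1$, no algorithm solves $\mathrm{Gap}(\delta)$ on the instances with $\kappa\le\kappa_0$ in time $O(N^{c\ln\kappa_0/\delta})$.
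2. Assume P ≠ NP. No algorithm solves $\mathrm{Gap}(\delta)$ in time polynomial in $N$ and $1/\delta$, even for $\kappa\le2$.
3. Assume P ≠ NP. For some fixed $\delta>0$, there is no polynomial-time algorithm for $\mathrm{Gap}(\delta)$ with unrestricted $\kappa$. There is also none for its memoryless version with $\kappa\le2$.

The proof is in the Appendix. Part 1 matches Corollary 1 in both $\delta$ and $\kappa$. Part 3 shows that, for bounded range, allowing the model errors to have memory makes the problem easier to approximate.

## V. Methods Comparison

**Filter-based SLS:** At level $0$ there is one history, $z$ and $c_t$ are affine in $\xi$, and $r_t$ is constant. By (6), constraint (8d) then says that, for every $\xi\in\Xi$, the box with center $c_t(\xi)$ and half-widths $r_t$ contains every admissible $\eta_t$. This is the containment condition of filter-based SLS with a box-shaped auxiliary set [11, eq. (22) and Remark 2], written for the uncertainty (2).

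The method of [11] leaves $c_t(0)$ free, which amounts to omitting (8e). If (8e) is omitted at all levels, Theorem 1 remains valid except for the cost identity in part 1. Other auxiliary sets are also allowed in [11], and the next theorem does not cover them.

**Theorem 3.** The following hold with or without (8e).

1. Level $0$ has factor $6+24\log_2\kappa$.
2. Let $n=2$, $m=1$, $\hat A_t=\operatorname{diag}(2,0)$, $\hat B_t=0$, $x_0=(1,0)$, $\epsilon_B=\sigma_w=0$ and $\epsilon_A=\epsilon\in(0,1]$. Take
$$\mathcal X=\{y:\|y\|\le3^T\},\qquad\mathcal U=[-1,1],\qquad\mathcal X_T=\{y:|y_2|\le y_1\le3^T\},$$
so that $\kappa=3^T$. The controller $u=0$ is feasible for every such $\epsilon$. Level $0$, and hence (5), is feasible only if
$$\epsilon(2+\epsilon)^{T-1}\le(2-\epsilon)^T. \tag{10}$$
This requires $\epsilon\le\ln(3T)/T$.

The proof is in the Appendix.

**Conservativeness:** In part 2, the earlier relaxations lose a factor of at least $T/\ln(3T)=\Omega(\log\kappa/\log\log\kappa)$. The loss is already present at $T=2$ and $\kappa=9$. There (10) forces $\epsilon\le2/3$, whereas level $k$ with $\lambda=9^{1/(k+1)}$ is feasible for all $\epsilon\le1/\lambda$, a bound that tends to $1$.

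**The double integrator of [8]:** That example has $\sigma_w=0.1$ and $\bar\mu=0.02\cdot10+0.05\cdot2=0.3$, so $\kappa\le4$ for every initial state. At $x_0=(-7,-2)$ we have $\kappa=5/3$. For the uncertainty class (2), levels $0,1,2,3$ therefore have factors at most $1.67$, $1.30$, $1.19$ and $1.14$, for every horizon.

**Computational cost:** The size of (8) grows quickly with $k$. Our results concern worst-case complexity, and we report no numerical experiments.

## VI. Conclusion

For model errors with memory and bounded range, one convex QP of polynomial size matches the best affine controller up to any fixed inflation of the uncertainty. Under Gap-ETH, the exponent of its running time has the optimal order for small $\delta$. The results concern a single OCP, as does the main theorem of [8]. They do not address recursive feasibility or give an approximation guarantee against arbitrary nonlinear policies.

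## Appendix

### Proof of Lemma 2

For $0\le i\le j+1$, let $\mathcal A_i$ be the space of affine functions of $\eta_{0:t_i-1}$, viewed as functions of $\xi$. By (4), $\rho_i\in\mathcal A_i$. We show by induction that $\mathcal A_i\subseteq\mathcal P_{t_i}^i$, and that members of $\mathcal A_i$ that are nonnegative on $\Xi$ lie in $\mathcal H_{t_i}^i$. For $i=0$ the members are constants.

Any $g\in\mathcal A_{i+1}$ has the form

$$g=g'+\rho_i\,p^\top\xi_{t_i:t_{i+1}-1},\qquad g'\in\mathcal A_i,$$

with a constant vector $p$. Hence $g\in\mathcal P_{t_{i+1}}^{i+1}$.

Suppose that $g\ge0$ on $\Xi$. If $p$ is zero or empty, the induction hypothesis applies directly. Otherwise, set

$$y=p^\top\xi_{t_i:t_{i+1}-1}/\|p\|_1,\qquad g_\pm=g'\pm\|p\|_1\rho_i\in\mathcal A_i.$$

The values $y=\pm1$ can be attained without changing $\xi_{0:t_i-1}$. Thus $g_\pm\ge0$ on $\Xi$, and so $g_\pm\in\mathcal H_{t_i}^i$. Moreover,

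$$g=\tfrac12(1+y)g_++\tfrac12(1-y)g_-.$$

By (6), each of $1\pm y$ is a nonnegative combination of factors $1\pm\xi_{s,l}$ with $t_i\le s<t_{i+1}$. Therefore $g\in\mathcal H_{t_{i+1}}^{i+1}$, which completes the induction.

Finally, all affine functions of $z$ lie in $\mathcal A_{j+1}$, and $(x_t,u_t)$ depends only on $\xi_{0:t-1}$. ∎

### Proof of Theorem 1

**Size.** Since $|L_t|\le4nmT^2$, there are at most $8n^2mT^3$ alarms. Hence there are at most $(9n^2mT^3)^{k+1}$ histories of length at most $k+1$. Each contributes $O(T(n+m)+n_c)$ scalar polynomials and polynomial constraints. The cone $\mathcal H_T^{k+1}$ has at most $(3nT)^{k+1}$ generators. Multiplying these counts gives the bound.

**Part 1.** Fix an admissible uncertainty. We claim that the following hold at the start of step $t$:

- $h\in\mathcal T_k$, all its alarms precede $t$, and $\xi\in\Xi$;
- the observed $x_{0:t}$ and $u_{0:t-1}$ agree with $z^h(\xi)$;
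- $D^h(\xi)\le0$.

This is clear for $t=0$. If no alarm is raised at step $t$, then $|\eta_t-c_t^h(\xi)|\le r_t^h(\xi)$.

Suppose instead that $a=(t,\ell,f)$ is raised. By the choice of $\ell$, we have $\sigma_w+\ell(z^h(\xi))=v_t$, evaluated on the observed trajectory. The alarm test and Lemma 1 give

$$S^h(a)(\xi)<f^\top\eta_t-v_t\le0.$$

Thus $D^{ha}(\xi)<0$, and (8d) excludes $|ha|=k+1$. So $ha\in\mathcal T_k$, and its states and inputs through time $t$ are shared with $h$. By (8c), $S^{ha}(t,\ell,f')(\xi)\ge0$ for every $f'\in\mathcal F$. That is,

$$f'^\top c_t^{ha}(\xi)+|f'|^\top r_t^{ha}(\xi)\ge v_t\ge f'^\top\eta_t.$$

In both cases, $\eta_t$ lies in the box of the updated history. Step 3 therefore produces $\|\xi_t\|\le1$ with $\eta_t=c_t^h(\xi)+\operatorname{diag}(r_t^h(\xi))\xi_t$. By (8a), $x_{t+1}=x_{t+1}^h(\xi)$. The polynomials $D^h$, $x^h_{0:t}$, $u^h_{0:t}$, $c_t^h$ and $r_t^h$ do not involve $\xi_t$, so the claim holds at $t+1$.

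At the end, $z=z^h(\xi)$ with $\xi\in\Xi$, and (8b) gives $Fz\le b$. If $\eta=0$, then (8e) shows inductively that no alarm occurs and $\xi$ stays zero. Hence the nominal trajectory is $z^\emptyset(0)$.

**Part 2.** Let $(\bar z,\Phi)$ satisfy (5), and put $q=\epsilon_A\|\Phi_x\|+\epsilon_B\|\Phi_u\|$. Then $q\le\tau$ and $q\le(\epsilon_A+\epsilon_B)\|\Phi\|$. The second line of (5) gives $\|F_i\Phi\|_1\le\beta(1-q)$. Set

$$\varrho_t=(\sigma_w+\gamma)\sum_{s=0}^tq^s,\qquad c_t=0,\qquad r_t=\varrho_t\mathbf 1,\qquad z(\xi)=\bar z+\Phi\,(\varrho_t\xi_t)_{t<T},$$

with $\varrho_{-1}=0$. Constraints (8a) and (8e) hold, and (8c) is absent at level $0$. On $\Xi$,

$$v_t(z(\xi))\le\sigma_w+\gamma+q\varrho_{t-1}=\varrho_t,$$

$$F_iz(\xi)\le F_i\bar z+\|F_i\Phi\|_1\varrho_{T-1}\le F_i\bar z+\gamma\|F_i\Phi\|_1\sum_{s<T}\tau^s+\beta\sigma_w(1-q^T)\le b_i.$$

By (6), these inequalities give (8d) and (8b).

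Given any feasible point at level $0$, use its polynomials for every history at level $k$. Then every $S^h(a)$ lies in $\mathcal H_T^1$, and so does every $D^h$. All constraints follow.

**Part 3.** Fix the affine controller. For $h\in\mathcal T_k$ with alarms $(t_i,\ell_i,f_i)$, $1\le i\le j$, put $t_0=0$ and $t_{j+1}=T$. Let $\ell_0$ be the constant function $\underline\mu$. Apply Lemma 2 with

$$\rho_i(z)=\sigma_w+\theta+\lambda\ell_i(z),$$

and call the resulting response $z^h$. Set $c_t^h=0$ and $r_t^h=\rho_i(z^h)\mathbf 1$ for $t_i\le t<t_{i+1}$.

These polynomials lie in the required spaces by Lemma 2. They are constructed forward in time, so they obey the sharing rules and (8a). Constraint (8e) holds, and $z^\emptyset(0)$ is the nominal trajectory of the controller.

*Constraint (8b).* Let $\xi\in\Xi$ and $t_i\le t<t_{i+1}$. For $i\ge1$ we have $\pm\ell_i\in L_{t_i}\subseteq L_t$; this is where memory is used. For $i=0$ we have $\underline\mu\le\epsilon_A\|x^h_{0:t}\|$. In both cases,

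$$\|\eta_t\|\le|\rho_i(z^h)|\le\sigma_w+\theta+\lambda\epsilon_A\|x^h_{0:t}\|+\lambda\epsilon_B\|u^h_{0:t}\|.$$

By Lemma 1, $z^h(\xi)$ is a closed-loop trajectory for the inflated bounds. This holds whether or not Algorithm 1 could produce the pair $(h,\xi)$. Hence $b-Fz^h\ge0$ on all of $\Xi$, and Lemma 2 gives (8b).

*The accumulated slack.* Let $d_0=\underline\mu$ and $d_{i+1}=\lambda d_i+\theta$. We claim that

$$D^h=d_j-\ell_j(z^h)\qquad(|h|=j\le k).$$

This holds for $j=0$. If it holds for $h$, then for any extension by $a=(t,\ell,f)$,

$$D^{ha}=\lambda\big(d_j-\ell_j(z^h)\big)+\theta+\lambda\ell_j(z^h)-\ell(z^h)=d_{j+1}-\ell(z^h). \tag{11}$$

When $j<k$, the sharing rules give $\ell(z^h)=\ell(z^{ha})$, which proves the claim.

*Constraint (8c).* Its left side equals

$$\theta+(\lambda-1)\ell_j(z^h)+(\lambda-1)\big(d_j-\ell_j(z^h)\big)=\theta+(\lambda-1)d_j,$$

which is a nonnegative constant.

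*Constraint (8d).* Take $|h|=k$ in (11). For every $\xi\in\Xi$, the trajectory $z^h(\xi)$ satisfies the state and input constraints, so $\ell(z^h(\xi))\le\bar\mu$. By (9), $\bar\mu\le d_{k+1}$. Thus $D^{ha}$ is an affine function of $z^h$ that is nonnegative on $\Xi$, and Lemma 2 gives (8d). ∎

### Proof of Theorem 2

We encode groups of clauses as successive peaks of the state. Grouping clauses to trade dimension against the number of stages is a standard device in parameterized complexity; see, e.g., [23].

**Construction.** Take a 3-CNF formula whose clauses are split into $p$ groups of $q$ clauses. Encode assignments by sign vectors $\zeta$, and literals by the functions $\pm\zeta_i$. For group $l$, let $G_l$ have one row for each of the $3^q$ ways to select a literal from every clause. That row is the average of the selected literals, so $\|G_l\|\le1$.

Let $\phi_l(\zeta)$ be the largest entry of $G_l\zeta$, and let $\phi=\frac1p\sum_l\phi_l$. The function $\phi$ is convex and positively homogeneous. At a sign vector it equals one minus twice the fraction of violated clauses.

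Given rational $g\in(0,\frac12]$ and $\chi\in(0,\frac14]$, define

$$\delta=\frac{g\chi}4,\quad\nu=\frac{g\chi}{16},\quad a_l=(1+4\chi)^l,\quad R=(1+4\chi)a_p,\quad T=p+4,\quad\epsilon=\frac{\nu}{2R^2T}.$$

For the memoryless version, use $a_l=1+4\chi$ for every $l$ instead.

The state is $x=(e,y,s,\psi,o)$. Here $e,\psi,o$ are scalars, $y$ has one entry per variable, and $s\in\mathbb R^{3^q}$. Let $x_0=(1,0,0,0,0)$ and $\hat B_t=0$. With $l$ ranging over $1,\dots,p$, the nominal update at time $t$ is:

- $e^+=e$ and $\psi^+=0$;
- $y^+=y/(2\epsilon)$ if $t=1$, and $y^+=y$ otherwise;
- $s^+=a_l(e\mathbf 1+2\chi G_ly)$ if $t=l+1$, and $s^+=0$ otherwise;
- $o^+=o+\psi/(4p\epsilon a_l)$ if $t=l+3$, and $o^+=o$ otherwise.

Set $\epsilon_A=\epsilon$, $\epsilon_B=\sigma_w=0$, $\mathcal U=[-1,1]$, and

$$\mathcal X=\{x:\|x\|\le R\},\qquad\mathcal X_T=\{x\in\mathcal X:o\le(1+\chi-g\chi)/4\}.$$

Then $\kappa=R$, and the input has no effect on the state. The cost plays no role. Write $\eta_t=\epsilon\omega_t$, with superscripts denoting the blocks of $\omega_t$.

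**A satisfiable formula gives an infeasible instance.** Let $\omega_0^y$ be a satisfying assignment, let $\omega_{l+2}^\psi=a_l(1+\chi)$, and set all other entries to zero. Then $\|\omega_0\|=\|x_0\|$ and $\|s_{l+2}\|=a_l(1+\chi)$. Thus $\|\omega_t\|\le\|x_t\|$ for all $t$, so this disturbance is admissible even without memory. It gives $o_T=(1+\chi)/4$, which violates the terminal constraint.

**If every assignment violates at least a fraction $g$ of the clauses, then $u=0$ is $(1+\delta)$-robust.** Put $\lambda=1+\delta\le5/4$. Consider any trajectory for the inflated bounds, and let $\zeta=\omega_0^y$, so that $\|\zeta\|\le\lambda$. Define

$$m_{l+2}=a_l\big(1+\chi\phi_l(\zeta)\big)\quad(1\le l\le p),\qquad m_t=1\quad\text{for all other }t.$$

Since $(1+4\chi)(1-5\chi/4)\ge1+5\chi/4$, every $m_t$ is at least $1$. In the version with memory, the same inequality shows that $m_0,\dots,m_{p+2}$ is nondecreasing. Also $m_t+\nu\le R$ for all $t$.

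Let $\tilde x$ be the trajectory driven only by $\omega_0^y$ and the entries $\omega_t^\psi$. We prove by induction that

$$\|\tilde x_t\|=m_t,\qquad\|x_t-\tilde x_t\|\le\nu. \tag{12}$$

This is clear at $t=0$. Suppose it holds before time $t$. In either version, all earlier disturbances then satisfy

$$\|\omega_{t'}\|\le2R\quad(t'<t),\qquad\|\omega_{l+2}\|\le\lambda(m_{l+2}+\nu)\quad(l+2<t). \tag{13}$$

Hence $\tilde e_t=1$, $\|\tilde y_t\|\le5/8$, $|\tilde\psi_t|\le2R\epsilon\le1$, and $|\tilde o_t|\le\frac\lambda4(1+\frac54\chi+\nu)\le1$. If $t=l+2$, then $\tilde s_t=a_l(\mathbf 1+\chi G_l\zeta)$ has positive entries with maximum $m_t$. Otherwise $\tilde s_t=0$. This proves the first half of (12).

The difference $x-\tilde x$ vanishes in $y_1$ and in every $\psi_t$, so it never passes through a gain of order $1/\epsilon$. Its blocks $e,y,o$ are therefore bounded by $2R\epsilon t$. Its block $s$ is bounded by

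$$a_p(1+2\chi)\,2R\epsilon(t-1)+2R\epsilon\le2R^2\epsilon T=\nu.$$

This proves (12), and in particular $x_t\in\mathcal X$ for all $t$.

Convexity and homogeneity give $\phi(\zeta)\le\lambda(1-2g)$. We also have $\tilde o_T=\frac1{4p}\sum_l\omega_{l+2}^\psi/a_l$. Using (12), (13) and $\chi(\lambda^2-1)\le\delta$, we obtain

$$o_T\le\frac{\lambda+\chi\lambda^2(1-2g)}4+2\nu\le\frac{1+\chi-2g\chi+2\delta}4+2\nu=\frac{1+\chi-g\chi}4.$$

Thus $x_T\in\mathcal X_T$, as required.

**Part 1.** Take $g_0,\alpha$ from Gap-ETH, with $g_0\le1$ rational. Set $g=g_0/2$ and $\delta_0=g/16$. Choose $c>0$ such that $c\le g/64$ and $64c\log_23<\alpha g$.

Given $\delta$ and $\kappa_0$ as in the statement, put

$$\Lambda=\ln\kappa_0/\delta,\qquad\chi=4\delta/g,\qquad p=\lfloor g\Lambda/16\rfloor-1.$$

Since $c\Lambda\ge1$, we have $g\Lambda\ge64$, and hence $p\ge g\Lambda/32\ge2$. Moreover, $\kappa\le\exp(4\chi(p+1))\le\kappa_0$.

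Given a formula with $M\ge p$ clauses, repeat one clause until there are $pq$ clauses, where $q=\lceil M/p\rceil$. This preserves satisfiability and at most halves the gap. The state dimension is $O(M+3^q)$, and $T$ is a constant. The instance can therefore be written in time and space $3^{2M/p}M^{O(1)}$.

An algorithm with running time $O(N^{c\Lambda})$ would now decide the gap problem for formulas in total time

$$3^{2Mc\Lambda/p}M^{O(1)}\le3^{64cM/g}M^{O(1)}=O(2^{\alpha M}).$$

This contradicts Gap-ETH.

**Part 2.** For a formula with $M\ge2$ clauses, take $p=M$, $q=1$, $g=1/M$ and $\chi=1/(8(M+1))$. Then $\kappa\le\exp(1/2)<2$, and both $N$ and $1/\delta$ are polynomial in $M$. Solving $\mathrm{Gap}(\delta)$ decides satisfiability.

**Part 3.** Take $p=M$, $q=1$, $\chi=1/10$, and a rational constant $g$ from the PCP theorem. Then $\delta=g/40$ is fixed, and $N$ is polynomial in $M$. In the memoryless version, $\kappa=1.4^2<2$. ∎

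### Proof of Theorem 3

**Part 1.** We use Ball's plank theorem [17] in the following form. Let $\varphi_j$ be finitely many norm-one linear functionals on a finite-dimensional real normed space. Let $m_j\in\mathbb R$, and let $w_j>0$ satisfy $\sum_jw_j\le1$. Then some point $y$ of the closed unit ball satisfies $|\varphi_j(y)-m_j|\ge w_j$ for all $j$.

Let an affine controller with response (4) be $(6+24\log_2\kappa)$-robust. Define, recursively in $t$,

$$z(\xi)=\bar z+\Phi\,(\varrho_t\xi_t)_{t<T},\qquad\varrho_t=\max_{\xi\in\Xi}v_t(z(\xi)).$$

The sequence $\varrho_t$ is nondecreasing, and $\varrho_0\ge\sigma_w+\underline\mu$. With $c_t=0$ and $r_t=\varrho_t\mathbf 1$, constraints (8a), (8d) and (8e) hold at level $0$, and the objective is $J(\bar z)$. By (6), it remains to show that $Fz(\xi)\le b$ on $\Xi$.

Suppose otherwise. Let $t^*$ be the first time at which a state or input constraint fails for some $\xi\in\Xi$. Then $t^*\ge1$, because $x_0$ and $u_0$ do not depend on $\xi$. Write a violated row at that time as $F_iz(\xi)=\alpha+\beta^\top\xi$, so that $\alpha+\|\beta\|_1>b_i$. This row is violated at every point of the translated cube

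$$C=2\operatorname{sgn}(\beta)+\Xi\subseteq3\Xi.$$

We will find a point of $C$ that is admissible for the inflated bounds.

For $t<t^*$ we have $\varrho_t\le\sigma_w+\bar\mu\le\kappa\varrho_0$. Put $t_0=0$, and let $t_j$ be the first time before $t^*$ with $\varrho_{t_j}>2\varrho_{t_{j-1}}$. This defines $t_1,\dots,t_p$ with $p\le\log_2\kappa$. Put $t_{p+1}=t^*$. For $0\le j\le p$, choose $\ell_j\in L_{t_j}$ attaining $\varrho_{t_j}$, and write

$$g_j(\xi)=\sigma_w+\ell_j(z(\xi))=\alpha_j+\beta_j^\top\xi,\qquad\alpha_j+\|\beta_j\|_1=\varrho_{t_j}.$$

For all $\xi\in\mathbb R^{nT}$ and $t\ge t_j$, we have $|g_j(\xi)|\le v_t(z(\xi))$.

If $\|\beta_j\|_1\le p\varrho_{t_j}/(4p+1)$, then throughout $C$,

$$g_j\ge\varrho_{t_j}-4\|\beta_j\|_1\ge\varrho_{t_j}/(4p+1).$$

This case includes $j=0$, since $\beta_0=0$. At most $p$ indices remain. If there are any, apply the plank theorem to the cube $C$ with weights $1/p$. It gives a point at which $|g_j|\ge\|\beta_j\|_1/p$ for all remaining indices. In either case, some $\xi\in C$ satisfies $|g_j(\xi)|\ge\varrho_{t_j}/(4p+1)$ for every $j$.

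For this $\xi$ and $t_j\le t<t_{j+1}$,

$$\|\varrho_t\xi_t\|\le6\varrho_{t_j}\le6(4p+1)\,v_t(z(\xi)).$$

Set $\eta_t=\varrho_t\xi_t$ for $t<t^*$, and $\eta_t=0$ afterwards. By Lemma 1, this disturbance is admissible for the inflated bounds. It violates row $i$, a contradiction.

**Part 2.** Suppose that $\|x_{0:t}\|=x_{t,1}$, as holds at $t=0$. Then

$$|x_{t+1,2}|\le\epsilon x_{t,1}\le x_{t,1}\le(2-\epsilon)x_{t,1}\le x_{t+1,1}\le3x_{t,1}.$$

By induction, $u=0$ is feasible.

Now take a feasible point at level $0$. The proof of Theorem 1, part 1, shows that every admissible state trajectory equals $x(\xi)$ for some $\xi\in\Xi$. Let $r$ be the constant $r_{T-1,2}$.

First consider the admissible trajectory $x_t=((2+\epsilon)^t,0)$. Add the two inequalities (8d) at time $T-1$ with $f=\pm(0,1)$ and $\ell(z)=\epsilon x_{T-1,1}$. This gives $r\ge\epsilon(2+\epsilon)^{T-1}$.

Next consider the admissible trajectory $x_t=((2-\epsilon)^t,0)$. Varying $\xi_{T-1,2}$ over $[-1,1]$ leaves $x_{T,1}$ fixed and moves $x_{T,2}$ through an interval of length $2r$. The terminal constraint therefore gives $r\le(2-\epsilon)^T$. This proves (10), which applies to (5) by Theorem 1, part 2.

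Finally, $(2+\epsilon)/(2-\epsilon)\ge\exp(\epsilon)$, so (10) implies $\epsilon\exp(\epsilon T)\le3$. If $\epsilon T\ge1$, this gives $\exp(\epsilon T)\le3T$. Otherwise $\epsilon T<1<\ln(3T)$. In both cases $\epsilon\le\ln(3T)/T$. ∎
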